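# Simultaneous confidence intervals for the precision matrix that use sparsity without assuming it

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62H22, 62F25, 62J15.

*Key words and phrases.* precision matrix, de-sparsified estimator, honest confidence intervals, family-wise error, power envelope, functional connectivity.

**Abstract.** We study inference for a $p\times p$ precision matrix from $n$ Gaussian observations, with $p/n\to\gamma$, when error control is required for every precision matrix. For $\gamma\le1$ we construct simultaneous confidence intervals with this property which, at sparse matrices, have the same first-order width as the Bonferroni intervals of the de-sparsified estimator. They detect edges down to the optimal boundary $2\sqrt{\log p/n}$, even at $p=n$, where the classical intervals do not shrink. For $\gamma>1$ this is impossible, and we determine exactly what remains. The best power that can be guaranteed at level $\alpha$ against strong edges of sparse networks is $\Phi(\tau-z_\alpha)$, where $\tau^2=\frac12\sum_{k\ge4}\gamma^{-k}/k$.

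## 1. Introduction

A functional connectivity network is commonly described by the non-zero entries of the precision matrix $\Theta^*$ of signals recorded in $p$ brain regions. The number $n$ of scans is often comparable to $p$. In the data of Avanesov, Polzehl, and Tabelow (2016), for instance, $p=256$ and $n=300$. Since all pairs of regions are examined, the error statements have to be simultaneous.

There are two standard ways to obtain them. The classical one uses sample partial correlations (Fisher 1924; Drton and Perlman 2004). It is valid for every Gaussian distribution, but after a Bonferroni correction it only detects partial correlations larger than $2\sqrt{\log p/(n-p)}$. The other starts from a sparse estimator $\hat\Theta$ and forms the de-sparsified estimator
$$\hat T=2\hat\Theta-\hat\Theta\hat\Sigma\hat\Theta \tag{1.1}$$
(Janková and van de Geer 2015; see also Ren et al. 2015). It replaces $n-p$ by $n$. Avanesov, Polzehl, and Tabelow (2016) extended it to adaptive penalties and found it more powerful than the classical method in simulations. Its error control, however, rests on sparsity, which is a property of the very network under study. We ask whether one can have the power of the second method with the validity of the first.

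Earlier work points towards a negative answer. Wasserman, Kolar, and Rinaldo (2013) give a lower bound of order $1/(n-p+1)$ for the worst-case squared width of intervals that do not assume sparsity. Eldan (2015) proves that partial correlations cannot be estimated when $n<p/3$, and Lundborg, Shah, and Peters (2022) bound the power of Gaussian conditional independence tests in high dimension. In regression, Cai and Guo (2017) show that confidence intervals generally cannot adapt to sparsity. Kolesár, Müller, and Roelsgaard (2026) weigh the variance factor $1-p/n$ against the fragility of sparsity, propose tests of that assumption, and recommend least squares unless $p$ is close to $n$. Lin et al. (2026) cover certain dense models, but not unrestricted ones. We know of no procedure that is valid for all precision matrices and matches (1.1) at sparse ones, nor of a sharp bound for $p>n$.

In this paper we show that the answer is positive exactly when $\gamma=\lim p/n\le1$. Consider all procedures that control the family-wise error at level $\alpha$ for every Gaussian distribution. Let $\beta(\gamma,t)$ be the best probability with which such a procedure is guaranteed to find an edge of partial correlation at least $t\sqrt{\log p/n}$ in a sparse network. We prove that
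$$
\beta(\gamma,t)=\begin{cases}
\alpha, & t<2,\\[2pt]
1, & t>2,\ \gamma\le1,\\[2pt]
\Phi\Big(\big(\tfrac12\sum_{k\ge4}\tfrac{\gamma^{-k}}{k}\big)^{1/2}-z_\alpha\Big), & t>\sqrt{2+2\gamma},\ \gamma>1 .
\end{cases}\tag{1.2}
$$
The last two values are attained by simultaneous confidence intervals centred at (1.1).

Two observations lead to this result. First, a dense network can bias some entries of $\hat T$ without being noticed, but the data can certify that at most $o(p)$ of the $p^2$ entries are affected. On these entries the logarithm of the multiplicity is halved. This pays for estimating a bound on their bias, which multiplies the variance by $1+\gamma\le2$. Second, the bound fails if the covariance matrix has a hidden, nearly zero eigenvalue. A corrected log-determinant can exclude such an eigenvalue with probability tending to one if and only if $\gamma\le1$.

Several tools are borrowed. Estimating the error of a pilot on fresh data follows Robins and van der Vaart (2006), and Liu, Mukherjee, and Robins (2020) use second-order statistics to check for bias. Cycle statistics for traces appear in Kong and Valiant (2017). The hidden singular direction is due to Eldan (2015). Our likelihood ratio expansions use the method of Janson (1995) and are close to those for spiked models in Onatski, Moreira, and Hallin (2013) and Banerjee and Ma (2018).

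Section 2 fixes the notation. Section 3 defines the intervals and states the results, Section 4 proves them, and Section 5 discusses their scope. The published results we rely on are stated in the appendices.

## 2. Notation

The observations $X_1,\dots,X_n$ are i.i.d. $\mathcal N(0,\Sigma^*)$, and $\Theta^*={\Sigma^*}^{-1}$ lies in the cone $S^p_{++}$ of positive-definite matrices. The edge set is $S=\{(i,j):i\ne j,\ \Theta^*_{ij}\neq0\}$. We write
$$\rho_{ij}=-\Theta^*_{ij}\big/\sqrt{\Theta^*_{ii}\Theta^*_{jj}},\qquad \sigma_{ij}^2=\Theta^*_{ii}\Theta^*_{jj}+\Theta^{*2}_{ij}.$$

All limits are taken as $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$. The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We put
$$\lambda=\sqrt{\frac{\log p}{n}},\qquad \omega=\log\log p,\qquad K=\lceil\log p\rceil,\qquad \tau_r(c)^2=\frac12\sum_{k\ge r}\frac{c^k}{k}.$$
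Every power of $\omega$ is $o(\log p)$, and $\tau_r(c)\to\infty$ as $c\uparrow1$.

The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. We write $(\nu)_k=\nu(\nu-1)\cdots(\nu-k+1)$. Constants $C$ do not depend on $n$, and inequalities are claimed for large $n$. A *chaos* is a variable $\sum_k a_k(g_k^2-1)$ with independent standard normal $g_k$; the $a_k$ are its coefficients.

## 3. Main results

### 3.1. Honesty and sparsity assumptions

**Definition 1.** Intervals $(I_{ij})$ are *honest* if
$$\limsup_{n}\ \sup_{\Theta^*\in S^p_{++}}\mathbb P\{\Theta^*_{ij}\notin I_{ij}\text{ for some }i,j\}\le\alpha .$$
A set $\hat S$ of selected edges is *honest* if the same bound holds for $\mathbb P\{\hat S\not\subset S\}$. Randomization is allowed.

The next two assumptions are used only for width and power, never for coverage.

**Assumption 1.** $\Theta^*$ belongs to the class $\mathcal F(d,L)$ of matrices with at most $d$ non-zero entries per row and eigenvalues in $[1/L,L]$. Here $L>1$ is fixed and $d\le n^{1/3}/\log p$.

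Up to a logarithmic factor, this is the sparsity condition of Janková and van de Geer (2015).

Let $\tilde\Theta\in S^p_{++}$ be a pilot estimator computed from the first $n_0=\lceil n/\omega\rceil$ observations.

**Assumption 2.** With probability tending to one, uniformly over $\mathcal F(d,L)$, the pilot vanishes wherever $\Theta^*$ does and $\|\tilde\Theta-\Theta^*\|_\infty\le\omega^2\lambda$.

Guarantees of this type are proved under irrepresentability for the graphical lasso and its adaptive versions (Ravikumar et al. 2011; Avanesov, Polzehl, and Tabelow 2016). Appendix B gives a pilot for which Assumption 1 suffices.

### 3.2. Certified de-sparsified estimator

#### 3.2.1. Definition

Let $\hat\Sigma_0$ be the empirical covariance of the next $n_0$ observations, and rescale the pilot to
$$\hat\Theta=p\,\tilde\Theta/\operatorname{tr}(\tilde\Theta\hat\Sigma_0).$$
Define $\hat T$ by (1.1), with $\hat\Sigma$ the empirical covariance of the remaining $m=n-2n_0$ observations.

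Multiply these $m$ observations by $\hat\Theta^{1/2}$ and call the results $Y_1,\dots,Y_m$. Given $\hat\Theta$, they are i.i.d. $\mathcal N(0,\Gamma)$, where
$$\Gamma=\hat\Theta^{1/2}\Sigma^*\hat\Theta^{1/2}=I+H .$$
Their empirical covariance is $\hat\Gamma$. Let $W$ be the matrix with unit columns $w_i=\hat\Theta^{1/2}e_i/\hat\Theta_{ii}^{1/2}$. We estimate $H^2$ and $\|Hw_i\|^2$ by
$$\hat R=(\hat\Gamma-I)^2-\frac{\operatorname{tr}\hat\Gamma}{m}\,\hat\Gamma,\qquad \hat R_i=w_i^T\hat Rw_i .$$

Choose $r\in\{2,4\}$ and $\nu\le m$ such that $c_n=\nu/p\to c\in(0,1)$. With the sum running over distinct $i_1,\dots,i_k\le\nu$, put
$$U_k=\frac1{(\nu)_k}\sum\operatorname{tr}\big[(Y_{i_1}Y_{i_1}^T-I)\cdots(Y_{i_k}Y_{i_k}^T-I)\big].$$
This is an unbiased estimator of $\operatorname{tr}H^k$. The corrected log-determinant is
$$\Lambda_r=\log\det\,(Y_i^TY_j)_{i,j\le\nu}-\sum_{i=0}^{\nu-1}\mathbb E\log\chi^2_{p-i}+\sum_{k=1}^{r-1}\frac{(-c_n)^k}{k}U_k .$$

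Let $\mathcal A$ be the event that three checks are passed:

- **(C1)** $\|W\|^2\le\omega$ and $\|\hat\Gamma\|\le M:=2(1+\sqrt{p/m})^2$.
- **(C2)** $u^T\hat Ru\le\omega\sqrt l\,\lambda\|u\|^2$ for all $u=\pm w_{i_1}\pm\dots\pm w_{i_l}$ with $l\in\{1,K\}$ distinct indices.
- **(C3)** $\Lambda_r>2z_\alpha\tau_r(c_n)-2\tau_r(c_n)^2$.

Outside $\mathcal A$ we set $I_{ij}=\mathbb R$. On $\mathcal A$ we set $I_{ij}=[\hat T_{ij}-\Delta_{ij},\hat T_{ij}+\Delta_{ij}]$, where
$$\Delta_{ij}=\kappa\,\hat\sigma_{ij}\lambda+s_{ij}\Big(\frac{\lambda}{\sqrt\omega}+\omega^2|\hat R_i|+\omega^2|\hat R_j|\Big),\tag{3.1}$$
$$\kappa=\sqrt{2+2\max(1,p/n)},\qquad s_{ij}^2=\hat\Theta_{ii}\hat\Theta_{jj},\qquad\hat\sigma_{ij}^2=s_{ij}^2+\hat\Theta_{ij}^2 .$$

#### 3.2.2. Coverage and width results

**Theorem 1.** *For every pilot, the intervals $(I_{ij})$ are honest.*

**Theorem 2.** *Let Assumptions 1 and 2 hold and take $r=4$. Uniformly over $\mathcal F(d,L)$ and over $(i,j)$,*
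$$\hat T_{ij}-\Theta^*_{ij}=O_P(n^{-1/2}),\qquad\Delta_{ij}=(\kappa+o_P(1))\,\sigma_{ij}\lambda,\qquad \mathbb P(\mathcal A)\to\Phi(\tau_4(c)-z_\alpha).$$
*If $\gamma>1$, the choice $\nu=m$ gives $c=1/\gamma$. If $\gamma\le1$, then $\kappa\to2$, and there is a choice of $\nu$ with $\nu/p\to1$ for which the intervals remain honest and $\mathbb P(\mathcal A)\to1$.*

The usual Bonferroni intervals around (1.1) have half-width $(2+o(1))\sigma_{ij}\lambda$. For $\gamma\le1$, honesty therefore costs nothing to first order.

**Remark 1.** Suppose the pilot is a fixed guess which happens to equal $\Theta^*$, with eigenvalues in $[1/L,L]$. Then Theorem 2 also holds with $r=2$ and with $\tau_2$ in place of $\tau_4$.

### 3.3. Power bounds for $p>n$

For $\gamma>1$ the intervals are uninformative with positive probability. This probability cannot be reduced, even if only one prespecified strong edge is tested.

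**Theorem 3.** *Let $\gamma>1$, and let $\phi$ be tests with $\limsup_n\sup\{\mathbb E\phi:\Theta^*\in S^p_{++},\ \Theta^*_{12}=0\}\le\alpha$.*

*(a) Along every sequence of precision matrices,*
$$\limsup_n\mathbb E\phi\le\Phi(\tau_2(1/\gamma)-z_\alpha).$$

*(b) If $d\to\infty$ and $0\le\rho_n\le1-1/L$, then*
$$\limsup_n\ \inf\{\mathbb E\phi:\Theta^*\in\mathcal F(d,L),\ \rho_{12}=\rho_n\}\le\Phi(\tau_4(1/\gamma)-z_\alpha).$$

Both bounds are attained, by Remark 1 and Theorem 2 respectively.

### 3.4. Edge detection result

For $t>0$ define
$$\beta(\gamma,t)=\sup_{\hat S\text{ honest}}\ \liminf_n\ \inf\big\{\mathbb P\{(i,j)\in\hat S\}:\Theta^*\in\mathcal F(d,L),\ i\neq j,\ |\rho_{ij}|\ge t\lambda\big\}.$$

**Theorem 4.** *If $d\to\infty$ and $d\le n^{1/3}/\log p$, then (1.2) holds. For $t<2$ the bound $\alpha$ applies even to procedures that control the family-wise error only at $\Theta^*=I$.*

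## 4. Proofs

In Sections 4.1 and 4.2, $\Gamma=I+H$ is a deterministic sequence with $\|\Gamma\|\le C$, and $h_1,\dots,h_p$ are the eigenvalues of $H$. We write $Y_i=\Gamma^{1/2}N_i$ with standard Gaussian vectors $N_i$. The matrix $N$ has rows $N_i^T$, for $i\le m$ in Section 4.1 and for $i\le\nu$ in Section 4.2.

### 4.1. Expansion of the bias estimator

**Lemma 1.** *Let $x,y$ be unit vectors, $1\le\ell\le\sqrt n$, and $F=x^T(\hat\Gamma-\Gamma)y$. There is a chaos $F'$, independent of the chaos $F$, such that with probability at least $1-Ce^{-\ell}$*
$$\Big|\frac{x^T\hat Rx+y^T\hat Ry}2-\frac{\|Hx\|^2+\|Hy\|^2}2-F'\Big|\le C(\|Hx\|+\|Hy\|)\sqrt{\frac\ell n}+\frac{C\ell}n. \tag{4.1}$$
*Both have coefficients $O(1/n)$, and*
$$\operatorname{Var}F=\frac{(x^T\Gamma x)(y^T\Gamma y)+(x^T\Gamma y)^2}{m},$$
$$\operatorname{Var}F'\le\Big[\frac{(x^T\Gamma x)^2+(y^T\Gamma y)^2}2+(x^T\Gamma y)^2\Big]\frac{\operatorname{tr}\Gamma^2}{m^2}.$$
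*In particular, with probability at least $1-Ce^{-\ell}$,*
$$\big|x^T\hat Rx-\|Hx\|^2\big|\le C\sqrt{\ell/n}.\tag{4.2}$$

*Proof.* Put $E=N^TN/m-I$, $a=\Gamma^{1/2}x$ and $b=\Gamma^{1/2}y$. Then
$$\|(\hat\Gamma-I)x\|^2=\|Hx\|^2+2(\Gamma^{1/2}Hx)^TEa+a^TE\Gamma Ea .$$

Rotate coordinates so that $a,b\in\mathbb R^2\times\{0\}$, and partition $N=(N',N'')$ and $\Gamma$ accordingly. Let
$$B=N'^TN'/m,\qquad G=N''^TN'(N'^TN')^{-1/2}.$$
The matrix $G$ is standard Gaussian and independent of $N'$, and
$$Ea=\big((B-I)a,\ m^{-1/2}GB^{1/2}a\big).$$
Put $Q=(G^T\Gamma_{22}G-\operatorname{tr}\Gamma_{22}\,I_2)/m$. By (A1), outside an event of probability $Ce^{-\ell}$,

- $\|B-I\|$, $\|Q\|$ and $m^{-1/2}\|\Gamma_{12}G\|$ are at most $C\sqrt{\ell/n}$;
- $|\operatorname{tr}\hat\Gamma-\operatorname{tr}\Gamma_{22}|\le C\sqrt\ell$;
- $|(\Gamma^{1/2}Hx)^TEa|\le C\|Hx\|\sqrt{\ell/n}$.

Since $a^TBa=x^T\hat\Gamma x$, these bounds give
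$$a^TE\Gamma Ea=a^TB^{1/2}\frac{G^T\Gamma_{22}G}{m}B^{1/2}a+O(\ell/n)=\frac{\operatorname{tr}\hat\Gamma}m\,x^T\hat\Gamma x+a^TQa+O(\ell/n).$$
The same holds for $y$. This proves (4.1) with $F'=(a^TQa+b^TQb)/2$, which is independent of $F=a^T(B-I)b$. The variances and coefficients can be read off from these two expressions. Taking $y=x$ and applying (A1) to $F'$ gives (4.2). □

### 4.2. Analysis of the determinant check

Let $U_k^0$ and $\Lambda_r^0$ denote the statistics computed from the $N_i$ in place of the $Y_i$.

**Lemma 2.** *For fixed $k$, and also for singular $\Gamma$,*
$$U_k=\operatorname{tr}H^k+U_k^0+O_P(\|H\|_F/\sqrt p).$$

*Proof.* Let $\xi_i=N_iN_i^T-I$, so that $Y_iY_i^T-I=H+\Gamma^{1/2}\xi_i\Gamma^{1/2}$. Expanding the product writes $U_k-\operatorname{tr}H^k$ as a sum of $2^k-1$ terms
$$V_l(A_1,\dots,A_l)=\frac1{(\nu)_l}\sum\operatorname{tr}(A_1\xi_{i_1}\cdots A_l\xi_{i_l}),$$
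where $1\le l\le k$, $A_s=\Gamma H^{a_s}$ and $\sum_s a_s=k-l$.

For every matrix $A$ we have $\mathbb E(\operatorname{tr}A\xi_1)^2\le2\|A\|_F^2$. Hence a multilinear form in $\xi_1,\dots,\xi_l$ has second moment at most $2^l$ times the sum of its squared coefficients. Summands with different index sets are orthogonal, so
$$\mathbb EV_l^2\le\frac{2^l\,l!}{(\nu)_l}\prod_s\|A_s\|_F^2 .$$
All factors satisfy $\|A_s\|_F\le C\sqrt p$. If $l<k$, one of them is at most $C\|H\|_F$. If $l=k$, the same bound applies after telescoping $V_k(\Gamma,\dots,\Gamma)-V_k(I,\dots,I)$, and $V_k(I,\dots,I)=U_k^0$. □

**Lemma 3** (compare Banerjee and Ma 2018)**.** *The $U_k^0$ converge jointly in distribution to independent variables $G_k\sim\mathcal N(0,2k/c^k)$. Moreover, $\Lambda^0_r$ converges in distribution to $\mathcal N(0,4\tau_r(c)^2)$.*

*Proof.* For $k\ge2$, write the trace in $U_k^0$ as a sum over column indices $j_1,\dots,j_k$. By the bound on multilinear forms just used, the terms with a repeated column index have total second moment $O(1/p)$. What remains is $2k/(\nu)_k$ times the sum of the weights $\prod_eN_e$ over all $2k$-cycles in the complete bipartite graph of rows and columns. For $k=1$, regard a single edge as a cycle with weight $N_e^2-1$ and normalization $1/\nu$. In both cases the variance tends to $2k/c^k$.

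Consider a mixed moment of orders $k_1,k_2,\dots$. A tuple of cycles contributes only if each edge, and hence each vertex, lies in at least two of them. It then has at most $\sum_ak_a$ vertices. The normalization is of order $p^{-\sum_ak_a}$, so only tuples in which every vertex lies in exactly two cycles survive. Two such cycles share all their edges at each common vertex, and therefore coincide. The limiting moments are thus given by Wick's formula, which proves the first claim.

Let $D=\log\det NN^T$. By (A5), $D$ has the mean subtracted in the definition of $\Lambda_r$, and
$$\operatorname{Var}D\to-2\log(1-c)=\sum_{k\ge1}2c^k/k .$$

The statistic $U_k^0$ is a polynomial of degree at most $k$ in the entries of $NN^T$. Its mean under the Wishart law with $p+\theta$ degrees of freedom is therefore a polynomial of degree at most $k$ in $\theta$. For $\theta=0,-1,\dots,-k$, that law arises when $\Gamma$ is a projection of rank $p+\theta$, so the mean equals $\operatorname{tr}H^k=(-1)^{k-1}\theta$. Hence this formula holds for all $\theta$ near zero. The Wishart density ratio is proportional to $e^{\theta D/2}$, and differentiating at zero gives
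$$\operatorname{Cov}(D,U_k^0)=2(-1)^{k-1}.$$

It follows that $\operatorname{Var}\Lambda^0_R\to\sum_{k\ge R}2c^k/k$ for every integer $R$. Finally, write
$$\Lambda_r^0=\Lambda_R^0-\sum_{r\le k<R}(-c_n)^kU_k^0/k,$$
and let first $n$ and then $R$ tend to infinity. □

**Lemma 4.** *Let $r\in\{2,4\}$.*

*(a) If for each $n$ either $\|\Gamma^{-1}\|>\omega$ or $\operatorname{tr}H^4>\omega$, then $\limsup\mathbb P(\mathrm{C3})\le\alpha$.*

*(b) If $\operatorname{tr}H^r\to0$ and $\operatorname{tr}H=o(\sqrt p)$, then $\mathbb P(\mathrm{C3})\to\Phi(\tau_r(c)-z_\alpha)$.*

*Proof.* The matrix $O=(NN^T)^{-1/2}N$ is distributed as the first $\nu$ rows of a Haar element of $SO(p)$, and
$$\log\det N\Gamma N^T=\log\det NN^T+\zeta,\qquad \zeta=\log\det O\Gamma O^T .$$

Suppose first that $\Gamma\succeq\epsilon I$ for a fixed $\epsilon>0$. For a skew-symmetric $A$, the derivative of $\zeta$ along $Oe^{sA}$ is
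$$\operatorname{tr}\big[(O\Gamma O^T)^{-1}O(AH-HA)O^T\big].$$
Its absolute value is at most $2\epsilon^{-1}\|A\|_F\|H\|_F$. By (A2),
$$\zeta=\log\mathbb Ee^\zeta+O_P(\|H\|_F/\sqrt p).$$

By rotation invariance and the Cauchy–Binet formula,
$$\mathbb Ee^\zeta=\binom p\nu^{-1}\sum_{|J|=\nu}\ \prod_{j\in J}(1+h_j)=\eta(\Gamma)\prod_j(1+c_nh_j),\qquad\eta(\Gamma)=\frac{\mathbb P\{B=\nu\}}{\mathbb P\{B_0=\nu\}}.$$
Here $B_0$ is binomial with parameters $(p,c_n)$, and $B$ is a sum of independent Bernoulli variables with means
$$\pi_j=\frac{c_n(1+h_j)}{1+c_nh_j}=c_n+\frac{c_n(1-c_n)h_j}{1+c_nh_j}.$$
Together with Lemma 2 this yields
$$\Lambda_r=\Lambda_r^0+\sum_jf(c_nh_j)+\log\eta(\Gamma)+O_P(\|H\|_F/\sqrt p),\tag{4.3}$$
where
$$f(x)=\log(1+x)+\sum_{k=1}^{r-1}\frac{(-x)^k}k=-\int_0^x\frac{y^{r-1}}{1+y}\,dy .$$
Since $r$ is even, $f(c_nh_j)\le-c'h_j^r$ for a constant $c'>0$. Also $f(-c)=-2\tau_r(c)^2$.

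By (A3), $\eta(\Gamma)\le C\sqrt p$ always. If $\operatorname{tr}H^r\le\sqrt p$, then $\sum_j|h_j|=o(p)$, so $\operatorname{Var}B\sim\operatorname{Var}B_0$ and $\eta(\Gamma)\le1+o(1)$.

*Part (b).* Here $\|H\|\to0$ and $\operatorname{tr}H^2=o(\sqrt p)$. Thus
$$\mathbb EB-\nu=O(|\operatorname{tr}H|+\operatorname{tr}H^2)=o(\sqrt p),$$
and (A3) gives $\eta(\Gamma)\to1$. By (4.3), $\Lambda_r=\Lambda_r^0+o_P(1)$, and Lemma 3 applies.

*Part (a).* Fix $\epsilon<1/2$, and obtain $\Gamma_\epsilon$ by raising all eigenvalues of $\Gamma$ below $\epsilon$ to $\epsilon$. This increases $\zeta$, does not increase any $|h_j|$, and changes at most $2^r\operatorname{tr}H^r$ eigenvalues. Applying the expansion of $\zeta$ to $\Gamma_\epsilon$ and Lemma 2 to $\Gamma$, we get
$$\Lambda_r\le\Lambda_r^0+\sum_jf(c_nh_j)+C\epsilon\operatorname{tr}H^r+\log\eta(\Gamma_\epsilon)+O_P(\|H\|_F/\sqrt p),$$
with $C$ independent of $\epsilon$. After passing to a subsequence, one of two cases occurs.

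If $\operatorname{tr}H^r\to\infty$, then $\log\eta(\Gamma_\epsilon)\le o(\operatorname{tr}H^r)$. Choosing $\epsilon<c'/(2C)$ shows that $\Lambda_r\to-\infty$ in probability.

If $\operatorname{tr}H^r=O(1)$, then $\|H\|_F^2=o(p)$ and $\operatorname{tr}H^4=O(1)$. The hypothesis forces $\min_jh_j\to-1$. Since $f\le0$,
$$\Lambda_r\le\Lambda_r^0-2\tau_r(c)^2+C\epsilon+o_P(1).$$
Apply Lemma 3 and let $\epsilon\to0$. □

### 4.3. Proof of the coverage result

*Proof of Theorem 1.* Condition on the first $2n_0$ observations. It suffices to treat an arbitrary deterministic sequence $(\hat\Theta,\Gamma)$. We may assume $\|W\|^2\le\omega$, since otherwise all intervals equal $\mathbb R$. Consider the properties

- **(G1)** $\|\Gamma\|\le2M$;
- **(G2)** $\|Hu\|^2\le2\omega\sqrt l\,\lambda\|u\|^2$ for all $u$ in (C2);
- **(G3)** $\|\Gamma^{-1}\|\le\omega$ and $\operatorname{tr}H^4\le\omega$.

Passing to a subsequence, we may assume that each holds for all $n$ or fails for all $n$.

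If (G1) fails, the empirical variance along the top eigenvector of $\Gamma$ violates (C1) with probability tending to one. If (G1) holds and (G2) fails, apply (4.2) with $\ell=\log p$ to one offending vector; then (C2) fails with probability tending to one. If (G1) holds and (G3) fails, Lemma 4(a) applies. In all these cases $\mathbb P(\mathcal A)\le\alpha+o(1)$, and there is no error outside $\mathcal A$.

Now let (G1)–(G3) hold. We show that, with probability tending to one, $|\Theta^*_{ij}-\hat T_{ij}|\le\Delta_{ij}$ for all $i,j$. We have
$$\Theta^*_{ij}=s_{ij}w_i^T\Gamma^{-1}w_j,\qquad\hat T_{ij}=s_{ij}w_i^T(2I-\hat\Gamma)w_j .$$
With $F_{ij}=w_i^T(\hat\Gamma-\Gamma)w_j$, it follows that
$$\frac{\Theta^*_{ij}-\hat T_{ij}}{s_{ij}}=F_{ij}+w_i^TH^2w_j-w_i^TH^3\Gamma^{-1}w_j.\tag{4.4}$$

*Step 1: the cubic term.* Let $v_a$ be orthonormal eigenvectors of $H$. The last term of (4.4) is at most $(b_i+b_j)/2$ in absolute value, where
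$$b_i=\sum_a\frac{|h_a|^3}{1+h_a}\,(v_a^Tw_i)^2 .$$
Call an index $a$ *large* if $|h_a|>\omega^{-2}$. By (G3), at most $\omega^9$ indices are large. Call a node $i$ *exceptional* if $h_a^2(v_a^Tw_i)^2>\omega^{-11}\lambda$ for some large $a$.

If $i$ is not exceptional, (G1)–(G3) give
$$b_i\le2\omega^{-2}\|Hw_i\|^2+2M\omega\cdot\omega^9\cdot\omega^{-11}\lambda\le C\lambda/\omega .$$

Suppose that $K$ nodes were exceptional because of the same $a$. For suitable signs, the sum $u$ of their vectors $\pm w_i$ would satisfy
$$\|Hu\|^2\ge h_a^2(v_a^Tu)^2\ge K^2\omega^{-11}\lambda .$$
But $\|u\|^2\le\omega K$, so (G2) gives $\|Hu\|^2\le2\omega^2K^{3/2}\lambda$. These bounds are incompatible because $\sqrt K/\omega^{13}\to\infty$. Hence at most $K\omega^9=o(\log^2p)$ nodes are exceptional.

Apply (4.2) with $\ell=2\omega$ to each exceptional node. With probability tending to one, all of them satisfy
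$$b_i\le2M\omega\|Hw_i\|^2\le2M\omega\big(|\hat R_i|+C\sqrt{\omega/n}\big).$$
On this event every node, exceptional or not, satisfies
$$b_i\le\omega^2|\hat R_i|+C\lambda/\omega.\tag{4.5}$$

*Step 2: few pairs have a large quadratic term.* Let $\mathcal B$ be the set of pairs with $|w_i^TH^2w_j|>\lambda/\omega$. Since
$$\sum_{i,j}(w_i^TH^2w_j)^2=\|W^TH^2W\|_F^2\le\|W\|^4\operatorname{tr}H^4\le\omega^3,$$
we have $|\mathcal B|\le\omega^5n/\log p=o(p)$.

*Step 3: the noise.* Put $v_{ij}=\hat\sigma_{ij}^2/s_{ij}^2=1+(w_i^Tw_j)^2$. By (G2), $\max_i\|Hw_i\|^2\le2\omega\lambda$. By (G3) and Hölder's inequality, $\operatorname{tr}\Gamma^2=p+O(p^{3/4}\omega^{1/4})$. Lemma 1 with $x=w_i$ and $y=w_j$ therefore gives, uniformly in $i,j$,
$$\operatorname{Var}F_{ij}\le\Big(1+\frac C\omega\Big)\frac{v_{ij}}n,\qquad\operatorname{Var}F'_{ij}\le\Big(1+\frac C\omega\Big)\frac{v_{ij}\,p}{n^2}.$$

For the pairs outside $\mathcal B$, use (A1) with $\ell=2\log p+\omega$. With probability $1-O(e^{-\omega})$, all of them satisfy
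$$|F_{ij}|+|w_i^TH^2w_j|\le2\sqrt{v_{ij}}\,\lambda+C\lambda/\omega.\tag{4.6}$$

For the pairs in $\mathcal B$, use $|w_i^TH^2w_j|\le(\|Hw_i\|^2+\|Hw_j\|^2)/2$. Then apply (4.1), and apply (A1) to $\pm F_{ij}-F'_{ij}$, both with $\ell=\log p$. With probability $1-O(|\mathcal B|/p)$, all these pairs satisfy
$$
\begin{aligned}
|F_{ij}|+|w_i^TH^2w_j|&\le|F_{ij}|-F'_{ij}+\tfrac12(\hat R_i+\hat R_j)+C\lambda/\omega\\
&\le\sqrt{2(1+p/n)\,v_{ij}}\;\lambda+\tfrac12(|\hat R_i|+|\hat R_j|)+C\lambda/\omega .
\end{aligned}\tag{4.7}
$$

Insert (4.5)–(4.7) into (4.4). Since $C/\omega\le\omega^{-1/2}$ for large $n$, the result is bounded by $\Delta_{ij}/s_{ij}$. □

### 4.4. Proof of the width result

*Proof of Theorem 2 and Remark 1.* Let $E=\tilde\Theta-\Theta^*$ and $\delta^2=d\omega^4\lambda^2\le\omega^4n^{-2/3}$. On the event of Assumption 2,
$$\|Ee_i\|\le\delta,\qquad\|E\|_F^2\le p\delta^2,\qquad\|E\|^2\le d\delta^2\to0 .$$
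In particular, the eigenvalues of $\tilde\Theta$ and of $W^TW$ are bounded away from zero and infinity. The matrix
$$\tilde H=\tilde\Theta^{1/2}\Sigma^*\tilde\Theta^{1/2}-I=\tilde\Theta^{1/2}\Sigma^*E\,\tilde\Theta^{-1/2}$$
satisfies the same three bounds up to constants, with $w_i$ in place of $e_i$.

The scale factor $\theta=\operatorname{tr}(\tilde\Theta\hat\Sigma_0)/p$ equals $1+\operatorname{tr}\tilde H/p+O_P(\sqrt\omega/p)$. Moreover $|\operatorname{tr}\tilde H|/p\le C\delta$ and $H=(\tilde H-(\theta-1)I)/\theta$. Thus, with probability tending to one,
$$|\operatorname{tr}H|\le\omega,\qquad\max_i\|Hw_i\|\le C\delta,\qquad\operatorname{tr}H^4\le\|H\|^2\|H\|_F^2\le Cpd\delta^4\le\frac{C\omega^8}{\log p}.$$
In the setting of Remark 1 we have $\tilde H=0$, and in addition $\operatorname{tr}H^2=O_P(\omega/p)$.

Condition on these bounds. By (A5), check (C1) is passed with probability tending to one. Every $u$ in (C2) has $\|u\|^2\ge l/C$ and $\|Hu\|^2\le CK^2\delta^2=o(n^{-1/2})$. So (4.2) with $\ell=3l\log p$, and a union bound over at most $(2p)^l$ vectors, show the same for (C2). Lemma 4(b) now gives the limit of $\mathbb P(\mathcal A)$.

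Since $\delta^2=o(n^{-1/2})$, (4.4) gives $\hat T_{ij}-\Theta_{ij}^*=O_P(n^{-1/2})$, and (4.2) gives $\hat R_i=O_P(n^{-1/2})$. The second term of (3.1) is therefore $o_P(\lambda)$, while $\hat\sigma_{ij}/\sigma_{ij}\to1$. All these bounds are uniform.

Finally, let $\gamma\le1$. For each integer $j\ge2$, the choice $\nu=\lfloor(1-1/j)p\rfloor$ is admissible for large $n$. So there are increasing $n_j$ such that, for $n\ge n_j$, this choice has worst-case non-coverage at most $\alpha+1/j$ and satisfies
$$\mathbb P(\mathcal A)\ge\Phi(\tau_r(1-1/j)-z_\alpha)-1/j$$
uniformly. Use it for $n_j\le n<n_{j+1}$. The quantities $\hat T_{ij}$ and $\Delta_{ij}$ do not depend on $\nu$, so the proof is complete. □

### 4.5. Proof of the power bounds

Let $q=p-2$ and $c=1/\gamma<1$. Let $Z$ be the $n\times q$ matrix of observations of the last $q$ variables. We put priors on its covariance $I+H$, and denote by $\mathcal L$ the density of the resulting mixture with respect to the standard Gaussian law. Expectations involving $\mathcal L$ refer to that law. For a sequence $\mu=(\mu_k)_{k\ge1}$ put
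$$|\mu|^2=\sum_{k\ge1}\frac{c^k\mu_k^2}{2k}.$$
We call a sequence of priors *regular with moments $\mu$* if

- $\|H\|_F\le C$ and $\operatorname{tr}H^k\to\mu_k$ for each $k$, uniformly on the support;
- $\mathcal L$ exists and $\limsup\mathbb E\mathcal L^2\le e^{|\mu|^2}<\infty$.

**Lemma 5** (after Janson 1995)**.** *Consider two regular priors with moments $\mu$ and $\mu'$. A test of asymptotic level $\alpha$ under the first mixture has asymptotic power at most $\Phi(|\mu-\mu'|-z_\alpha)$ under the second.*

*Proof.* Compute the $U_k$ from $Z$, with $\nu=n$. Under the standard Gaussian law, let $(\mathcal L_\infty,G)$ be a subsequential limit in distribution of $(\mathcal L,(U_k)_k)$. Under the mixture, Lemmas 2 and 3 show that $(U_k)_k$ converges to $G+\mu$. Since $\mathcal L$ is uniformly integrable,
$$\mathbb E[\mathcal L_\infty\mid G]=\exp\sum_k\frac{c^k}{2k}\Big(\mu_kG_k-\frac{\mu_k^2}2\Big).$$
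The right side has second moment $e^{|\mu|^2}$, while $\mathbb E\mathcal L_\infty^2\le e^{|\mu|^2}$ by Fatou's lemma. So $\mathcal L_\infty$ equals the right side.

The same holds for the second density $\mathcal L'$, and hence the pair converges jointly. For every $x\ge0$,
$$\mathbb E\phi\mathcal L'\le x\,\mathbb E\phi\mathcal L+\mathbb E(\mathcal L'-x\mathcal L)_+\le x\alpha+\mathbb E(\mathcal L'_\infty-x\mathcal L_\infty)_++o(1).$$
The infimum of the limit over $x$ is the Neyman–Pearson power for testing $G+\mu$ against $G+\mu'$, which is the stated bound. □

**Lemma 6.** *Fix $D=\operatorname{diag}(h_1,\dots,h_J)$ with $h_1=-1$ and $h_2,\dots,h_J\in[0,1)$. Let $H=VDV^T$, where $V$ is a uniformly distributed $q\times J$ matrix with orthonormal columns.*

*(a) Adjoin to $Z$ two columns, independent of $Z$, whose rows are i.i.d. normal with unit variances and correlation $\rho\in[0,1)$. For each large $n$, the resulting law is a limit in total variation of mixtures of models with $\Theta^*\in S^p_{++}$ and $\Theta^*_{12}=0$.*

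*(b) The prior is regular with moments $\mu_k=\sum_ah_a^k$.*

*Proof.* (a) Let $\Gamma_0=I+\operatorname{diag}(D,0)$. Take independent standard Gaussian $N\in\mathbb R^{n\times q}$ and $f,g_1,g_2\in\mathbb R^n$, and an independent Haar orthogonal matrix $O$. Let the first two columns be $\sqrt\rho f+\sqrt{1-\rho}\,g_l$, for $l=1,2$. Let the others be
$$Z_\epsilon=(N\Gamma_0^{1/2}+\epsilon fe_1^T)\,O .$$
For $\epsilon>0$ and given $O$, this is a non-degenerate Gaussian model. In it $f$ is a linear function of $Z_\epsilon$, so $\Theta^*_{12}=0$.

Given everything except $O$, the law of $Z_\epsilon$ depends only on
$$Z_\epsilon Z_\epsilon^T=N\Gamma_0N^T+\epsilon^2ff^T .$$
The first summand is independent of $(f,g_1,g_2)$. It has a density because $q-1\ge n$. Continuity of translation in $L^1$ gives convergence in total variation, as $\epsilon\to0$, to the law with $\epsilon=0$. The same observation shows that $\mathcal L$ exists.

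(b) If $\|H\|<1$ on the support of a prior, a Gaussian integral gives
$$\mathbb E\mathcal L^2=\mathbb E\det(I-HH')^{-n/2},\tag{4.8}$$
where $H'$ is an independent copy of $H$. In our case put $B=V^TV'$. Then $\det(I-HH')=\det(I-DBDB^T)$. By Hölder's inequality for Schatten norms,
$$-\log\det(I-DBDB^T)=\sum_k\frac{\operatorname{tr}(DBDB^T)^k}k\le-\log\det(I-BB^T).$$

By (A5), $\det(I-BB^T)$ is a product of $J$ independent beta variables with parameters $(q/2+O(1),J/2)$. Its moment of order $-(1+\delta)n/2$ is therefore bounded whenever $(1+\delta)c<1$. Apply (4.8) with $h_1=-1+\epsilon^2$ and let $\epsilon\to0$. Part (a), Fatou's lemma and dominated convergence show that (4.8) holds with "$\le$" when $h_1=-1$.

As $n\to\infty$, the matrix $\sqrt qB$ converges in distribution to a standard Gaussian matrix $(g_{ab})$. The same moment bound gives uniform integrability. So the right side of (4.8) tends to
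$$\mathbb E\exp\Big(\frac c2\sum_{a,b}h_ah_bg_{ab}^2\Big)=\prod_{a,b}(1-ch_ah_b)^{-1/2}=e^{|\mu|^2}.\qquad\square$$

The next lemma shows that weak edges of a sparse network can imitate the first two moments.

**Lemma 7.** *Let $a\in\mathbb R$, $A>0$ and $d\to\infty$. There is a regular prior with moments $(a,A,0,0,\dots)$ under which $\|H\|\to0$ and, after a permutation, $H$ is block diagonal with blocks of size at most $d$.*

*Proof.* Fix an integer $g\ge2$ and put $b=\lfloor qg^{-3/2}\rfloor$. Place $b$ disjoint cliques of size $g$ uniformly at random among the $q$ nodes. Let the symmetric matrix $E$ have independent, equally likely entries $\pm\epsilon$ on their edges and zeros elsewhere, where $\epsilon^2=A/(bg(g-1))$. Set $H=(a/q)I+E$. Then $\|H\|=O(q^{-1/2})$, and the traces have the required limits.

In (4.8),
$$-\frac n2\log\det(I-HH')=\frac{na^2}{2q}+\frac n2\operatorname{tr}EE'+\frac n4\operatorname{tr}(EE')^2+o(1),\tag{4.9}$$
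uniformly on the support.

The third term is bounded, and we claim that it tends to zero in probability. Given $E'$, consider the terms $E_{ij}E'_{jk}E_{kl}E'_{li}$ of the trace. There are $O(q^2)$ choices with $jk$ and $li$ in different cliques of $E'$, each non-zero with probability $O(q^{-2})$. There are $O(q)$ other choices, each non-zero with probability $O(q^{-1})$. So the third term has expected absolute value $O(n\epsilon^4)=o(1)$.

Let $\mathcal O$ be the number of edges common to $E$ and $E'$. Averaging over the signs gives
$$\mathbb E\exp\big(\tfrac n2\operatorname{tr}EE'\big)=\mathbb E(1+x)^{\mathcal O},\qquad x=\cosh(n\epsilon^2)-1 .$$
Expand $(1+x)^{\mathcal O}$ over subsets $F$ of the edges of the $b$ cliques to be placed. For $F$ to land on edges of $E'$, each of its components must land inside one clique of $E'$. If the components have $v_1,v_2,\dots$ vertices, this has probability at most $\prod_ib\,(g/(q-bg))^{v_i}$. Writing $v(F)$ for the number of vertices of $F$, we obtain
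$$\log\mathbb E(1+x)^{\mathcal O}\le\sum_{F\text{ connected}}x^{|F|}\,b\Big(\frac g{q-bg}\Big)^{v(F)}=x\binom g2\Big(\frac{bg}{q-bg}\Big)^2+O(1/q).$$

The same estimate with $\cosh(2n\epsilon^2)$ bounds the second moment of $\exp(\frac n2\operatorname{tr}EE')$. The third term of (4.9) may therefore be dropped, and
$$\limsup_n\log\mathbb E\mathcal L^2\le\frac{ca^2}2+\Big(\cosh\frac{cA\sqrt g}{g-1}-1\Big)\frac{g(g-1)}{2(\sqrt g-1)^2}.$$
As $g\to\infty$, the right side tends to $ca^2/2+c^2A^2/4=|\mu|^2$. A diagonal choice $g=g_n\to\infty$ with $g_n\le d$ gives the required prior. □

*Proof of Theorem 3.* In both parts, the first two columns will have the law in Lemma 6(a), independently of $Z$. Averaging $\phi$ over them gives a test based on $Z$. By Lemma 6(a), it has asymptotic level $\alpha$ under every prior of Lemma 6.

(a) The null hypothesis is preserved when we subtract linear functions of the last $q$ variables from the first two, multiply the first two by non-zero constants, or transform the last $q$ invertibly. We may thus assume that the alternative has the form just described, with $H=-I/q$. By (4.8), this point mass is regular with moments $(-1,0,0,\dots)$.

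Compare it with the prior of Lemma 6 for $J=1$, whose moments are $(-1)^k$. The distance between the two moment sequences is $\tau_2(c)$, and Lemma 5 gives the claim.

(b) Fix an integer $j\ge2$. In Lemma 6 take $h_1=-1$ and $j^3$ further eigenvalues equal to $1/j$. Then $\mu_k=(-1)^k+j^{3-k}$, and in particular $\mu_3=0$.

As the alternative, take the prior of Lemma 7 with $a=\mu_1$ and $A=\mu_2$, and let $\rho=\rho_n$. The corresponding precision matrices are block diagonal, belong to $\mathcal F(d,L)$, and have $\rho_{12}=\rho_n$. The squared distance between the moment sequences is
$$\sum_{k\ge4}\frac{c^k}{2k}\big((-1)^k+j^{3-k}\big)^2,$$
which tends to $\tau_4(c)^2$ as $j\to\infty$. The infimum of the power is at most its average under the prior. Apply Lemma 5 and let $j\to\infty$. □

### 4.6. Proof of the edge detection result

*Proof of Theorem 4.* Take the intervals of Theorem 2 with the pilot of Appendix B, and let $\hat S=\{(i,j):i\ne j,\ 0\notin I_{ij}\}$. This set is honest. If $|\rho_{ij}|\ge t\lambda$, then
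$$\frac{|\Theta^*_{ij}|}{\sigma_{ij}}=\frac{|\rho_{ij}|}{\sqrt{1+\rho_{ij}^2}}\ge(t-o(1))\lambda .$$
So for $t>\lim\kappa$ the edge is selected with probability $\mathbb P(\mathcal A)-o(1)$. Together with Theorem 3(b), this proves the last two lines of (1.2).

Now let $t<2$ and $\rho=t\lambda$. Let $\mathcal L_{ij}$ be the likelihood ratio of $\Sigma^*=I+\rho(e_ie_j^T+e_je_i^T)$ against $\Sigma^*=I$, and let $\bar{\mathcal L}$ be its average over $i<j$. Under $\Sigma^*=I$ and for $1<s\le2$,
$$\mathbb E\mathcal L_{ij}^s=\big[(1-\rho^2)^{s-1}(1-(s-1)^2\rho^2)\big]^{-n/2}=p^{\,s(s-1)t^2/2+o(1)}.$$

The variable $\mathcal L_{ij}-1$ depends only on columns $i$ and $j$, and is centred given either of them. Apply (A4) first to the sum over $j$, and then, given column $j$, to the sum over $i<j$. This gives
$$\mathbb E|\bar{\mathcal L}-1|^s\le p^{\,(s-1)(st^2/2-2)+o(1)},$$
which tends to zero for $s$ close to one. Writing $\mathbb P_{ij}$ and $\mathbb P_I$ for the corresponding laws, we conclude that
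$$\min_{i<j}\mathbb P_{ij}\{(i,j)\in\hat S\}\le\mathbb P_I\{\hat S\ne\emptyset\}+o(1)\le\alpha+o(1).$$
The value $\alpha$ is attained by selecting all pairs with probability $\alpha$ and none otherwise. □

## 5. Discussion

For simultaneous inference with $\gamma\le1$, sparsity is not needed as an assumption. The full first-order gain of the de-sparsified estimator over the classical method can be kept, with a guarantee that holds for every Gaussian distribution. The penalty used for the pilot, adaptive or not, affects only how informative the intervals are.

For $\gamma>1$ the loss is severe. The table evaluates the two bounds of Theorem 3 at $\alpha=0.05$.

| $\gamma$ | 1.01 | 1.1 | 2 |
|---|---|---|---|
| Test tuned to the true network | 0.38 | 0.22 | 0.09 |
| Guaranteed over sparse networks | 0.32 | 0.16 | 0.06 |

A test whose limiting power exceeds the first row at any network must exceed its nominal level at some Gaussian distribution.

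The results have the following limitations.

- They are asymptotic and assume independent Gaussian observations. The tuning sequences were chosen to keep the proofs short, and we make no claim about their performance at realistic sample sizes.
- Check (C2) takes $p^{O(\log p)}$ operations.
- The width in Theorem 2 holds in probability for each entry, and hence for all but a vanishing fraction of entries. For the largest half-width, (4.2) gives only $O_P(\omega^2\lambda)$.
- We have not determined $\beta(\gamma,t)$ at $t=2$, or for $\gamma>1$ and $2<t\le\sqrt{2+2\gamma}$. The upper bound of Theorem 3(b) still applies in the latter range.

## Appendix A. Probabilistic results used in the proofs

**(A1)** (Boucheron, Lugosi, and Massart 2013, Chapter 2.) A chaos $F$ with coefficients $a_k$ satisfies
$$\mathbb P\big\{F>\sqrt{2\ell\operatorname{Var}F}+2\ell\max_k|a_k|\big\}\le e^{-\ell}.$$

**(A2)** (Meckes 2019, Chapter 5.) If $\zeta$ is $b$-Lipschitz on $SO(p)$ for the geodesic Frobenius metric, then under Haar measure $\mathbb Ee^{s(\zeta-\mathbb E\zeta)}\le e^{Cs^2b^2/p}$ for all real $s$, with a universal $C$.

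**(A3)** (Platonov's local limit theorem; see Pitman 1997.) A sum $B$ of independent Bernoulli variables with variance $V>0$ satisfies, with a universal $C$,
$$\sup_{x\in\mathbb Z}\Big|\sqrt V\,\mathbb P\{B=x\}-\Phi'\Big(\frac{x-\mathbb EB}{\sqrt V}\Big)\Big|\le\frac C{\sqrt V}.$$

**(A4)** (von Bahr and Esseen 1965.) Martingale differences $D_k$ satisfy $\mathbb E|\sum_kD_k|^s\le2\sum_k\mathbb E|D_k|^s$ for $1\le s\le2$.

**(A5)** (Davidson and Szarek 2001; Muirhead 1982.) Let $N$ be a standard Gaussian $\nu\times p$ matrix.

- $\mathbb P\{\|N\|>\sqrt\nu+\sqrt p+x\}\le e^{-x^2/2}$.
- If $\nu\le p$, then $\det NN^T$ is a product of independent $\chi^2_{p-i}$ variables, $0\le i<\nu$.
- If $B$ is a $J\times J$ corner of a Haar orthogonal $q\times q$ matrix and $q\ge2J$, then $\det(I-BB^T)$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}((q-J-i)/2,\,J/2)$ variables, $0\le i<J$.

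## Appendix B. A pilot from the estimator by Ren et al. 2015

From $n_0$ observations, with $d\log p=o(n_0)$, the symmetric estimator of Ren et al. (2015) has entrywise error at most
$$C\max\Big\{\sqrt{\log p/n_0},\ d\log p/n_0\Big\}$$
with probability tending to one, uniformly over $\mathcal F(d,L)$. Under Assumption 1 this error is $O(\sqrt\omega\,\lambda)$.

Set to zero all entries of absolute value at most $\omega^2\lambda/2$, and replace the result by $I$ if it is not positive definite. On the event above, the thresholded matrix vanishes wherever $\Theta^*$ does and has entrywise error at most $\omega^2\lambda$. Its spectral error is then at most $d\omega^2\lambda\to0$, so it is positive definite. Hence Assumption 2 holds.
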